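# On an elementary proof of the limit theorem for the L∞ regression estimator with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Knight (2020) described the limit in distribution of the normalized L∞ regression estimator as the solution of a random linear program. His hypotheses are bounded i.i.d. noise with balanced regular variation at the two endpoints, together with convergence, moment and uniformity conditions on the design. Under the same hypotheses, we give a short proof that the normalized estimator is bounded in probability and that each subsequential limit solves this program. The whole sequence therefore converges whenever the solution is almost surely unique. The proof uses neither epi-convergence nor point processes. We also show that uniqueness holds exactly when the limiting design measure gives no mass to any hyperplane through the origin, and that convergence of the whole sequence can fail otherwise.

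**Key words:** L∞ estimator, linear programming, order statistics, polarity, Haar condition.

**JEL classification:** C13, C21

## 1 Introduction

Let the responses $Y_1,\dots,Y_n$ follow the linear model

$$Y_j=x_j^T\beta+\varepsilon_j\qquad(j=1,\dots,n),\tag{1}$$

where the covariates $x_j\in R^p$ are non-random, $p$ is fixed, and the errors are i.i.d. An L∞ (or Chebyshev) estimator $\widehat\beta_n$ is any value of $\phi$ minimizing

$$\max_{1\le j\le n}|Y_j-x_j^T\phi|.\tag{2}$$

The main theorem of Knight (2020), his Theorem 1, concerns bounded errors under conditions (A1)–(A4) of section 3. It states that the normalized estimator converges in distribution to the solution of a linear program with countably many random constraints.

The only earlier proof we know is Knight's. It encodes the constraints in a random convex function taking the value $+\infty$ and finds the finite dimensional limits of this function by a Poisson calculation. It then appeals to the theory of epi-convergence in distribution (Geyer, 1996; Knight, 1999) for convergence of the functions and for tightness and convergence of their minimizers. One could instead apply the convexity arguments of Davis *et al.* (1992) or Hjort and Pollard (1993) to a rescaling of (2). That route still needs the Poisson calculation and a limit theorem for random convex functions.

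We need neither. We sort the observations by their errors and scale each constraint so that its right-hand side is 1. The linear program is then described by a sequence of vectors tending to zero. Its leading terms converge because extreme order statistics do, and a union bound shows that the remaining terms are uniformly small. A deterministic lemma of a few lines carries this convergence over to the solutions.

A word on scope: Knight's statement takes the limiting solution to be unique, but this does not follow from (A1)–(A4). Theorem 1 below gives his conclusion, with no further hypothesis, whenever the solution is almost surely unique, and gives it along subsequences in all other cases. Section 4 determines exactly when uniqueness holds and shows that subsequences cannot be avoided in general. We do not treat his extensions to unbounded or heterogeneous noise.

## 2 Preliminaries

Minimizing (2) amounts to solving the linear program

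$$\text{minimize }\gamma\quad\text{subject to}\quad-\gamma\le Y_j-x_j^T\phi\le\gamma\quad(j=1,\dots,n).\tag{3}$$

This program is feasible and bounded below, so it has solutions. We let $(\widehat\beta_n,\widehat\gamma_n)$ be any measurable choice among them.

We will put (3) into the following form. Write $w=(u,v)$ with $u\in R^p$ and $v\in R$. Let $\|\cdot\|$ be the maximum norm and $\|\cdot\|_1$ the sum norm. Let $c_0$ be the space of sequences $q=(q_i:i=\pm1,\pm2,\dots)$ of vectors in $R^{p+1}$ with $q_i\to0$ as $|i|\to\infty$. It is complete and separable under the norm $\|q\|=\sup_i\|q_i\|$. For $q\in c_0$, let $S(q)$ be the set of solutions of

$$\text{minimize }v\quad\text{subject to}\quad q_i^Tw\le1\quad\text{for all }i,\tag{4}$$

and put

$$m(q)=\min\Big\{\sup_i q_i^Tw:\ \|w\|_1=1,\ v\le0\Big\}.$$

The minimum is attained because the supremum is Lipschitz in $w$. Also $|m(q)-m(q')|\le\|q-q'\|$, so $m$ is continuous.

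**LEMMA 1.** *(a) If $m(q)>0$ then $S(q)$ is non-empty and $\|w\|_1\le1/m(q)$ for all $w\in S(q)$.*

*(b) The set $\{(q,w):w\in S(q)\}$ is closed in $c_0\times R^{p+1}$.*

**Proof.** (a) The origin is feasible, so only feasible points with $v\le0$ matter. These satisfy $m(q)\|w\|_1\le\sup_iq_i^Tw\le1$, and hence form a compact set.

(b) Let $q^{(n)}\to q$ and $w_n\to w$ with $w_n\in S(q^{(n)})$. Then $w$ is feasible for $q$. If $w'$ is also feasible for $q$, then $w'/(1+\|q^{(n)}-q\|\,\|w'\|_1)$ is feasible for $q^{(n)}$, so its last coordinate is at least $v_n$. In the limit, $v'\ge v$. □

Our argument has several antecedents. One-sided linear programming estimators were studied by Smith (1994), Portnoy and Jurečková (1999) and Knight (2001), and extreme regression quantiles by Chernozhukov (2005). Hall and Van Keilegom (2009) express the limit of a local estimator of this type through limiting order statistics and independent design points. For the L∞ estimator, Ivanov *et al.* (2015) treat designs with finitely many distinct points. Yi and Neykov (2024) obtain finite sample bounds by sorting the errors and placing a ball inside a convex hull of signed covariates, and Lemma 1(a) is a bound of the same kind.

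The form (4) exhibits the feasible region as a polar set (Rockafellar, 1970), and Lemma 1 is a version of the familiar stability of strictly feasible linear programs (see Robinson, 1977). Keeping finitely many order statistics and bounding the rest is the method of LePage *et al.* (1981) for stable laws. The resulting convergence resembles that of convex hulls of heavy-tailed samples (Davis *et al.*, 1987). The next section combines these ideas.

## 3 Asymptotics for bounded i.i.d. noise

Let $F$ be the distribution function of the errors, and suppose that $P(|\varepsilon_j|<\gamma_0)=1$. Given $\alpha>0$ and $0<\kappa<1$, define

$$G(t)=\begin{cases}F(t-\gamma_0)&t\ge0\\F(t+\gamma_0)-1&t<0,\end{cases}\qquad\psi(t)=\begin{cases}\kappa t^\alpha&t\ge0\\-(1-\kappa)|t|^\alpha&t<0.\end{cases}$$

The hypotheses are those of Knight (2020):

**(A1)** There are constants $a_n\to\infty$ such that $nG(t/a_n)\to\psi(t)$ for every $t$.

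**(A2)** There are invertible diagonal matrices $C_n$ such that the empirical distribution of the vectors $z_{nj}=C_n^{-1}x_j$ $(j=1,\dots,n)$ converges weakly to a probability measure $\mu$ that is not concentrated on a proper linear subspace.

**(A3)** We have $nG(t/a_n)=\psi(t)\{1+r_n(t)\}$, where $\max_{j\le n}|r_n(u^Tz_{nj})|\to0$ for every $u$.

**(A4)** For every $u$, $\;n^{-1}\sum_{j=1}^n|u^Tz_{nj}|^\alpha\to\int|u^Tx|^\alpha\,\mu(dx)<\infty$.

Knight also assumes that the model has an intercept and that the largest term of the sum in (A4) is $o(n)$. We use neither assumption.

To describe the limit, take mutually independent $E_i$ and $X_i$ $(i=\pm1,\pm2,\dots)$, with $E_i$ exponential of mean 1 and $X_i$ distributed as $\mu$. For $i\ge1$, set

$$\Gamma_i=\psi^{-1}(E_1+\dots+E_i),\qquad\Gamma_{-i}=\psi^{-1}(-E_{-1}-\dots-E_{-i}).$$

The limiting program is

$$\text{minimize }v\quad\text{subject to}\quad\begin{cases}\Gamma_i\ge u^TX_i-v&(i\ge1)\\\Gamma_i\le u^TX_i+v&(i\le-1).\end{cases}\tag{5}$$

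Besides the law of large numbers and the continuous mapping theorem, we use three textbook facts. The first two concern random elements of a complete separable metric space (Billingsley, 1999, sections 2 and 5). For the third, see Pyke (1965).

- *Portmanteau theorem.* $Z_n\xrightarrow{d}Z$ if and only if $Ef(Z_n)\to Ef(Z)$ for all bounded Lipschitz $f$. In that case $\limsup P(Z_n\in K)\le P(Z\in K)$ for closed sets $K$.
- *Prohorov's theorem.* A sequence is tight if and only if each subsequence has a further subsequence converging in distribution.
- *Uniform spacings.* The $n+1$ gaps into which $n$ independent uniform points cut $[0,1]$ are distributed as $n+1$ independent unit exponentials divided by their sum.

**THEOREM 1.** *Under (1) and (A1)–(A4), the program (5) has a solution with probability 1. Let*

$$W_n=\big(a_nC_n(\widehat\beta_n-\beta),\ a_n(\widehat\gamma_n-\gamma_0)\big).$$

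*(a) If the solution $(U,V)$ of (5) is unique with probability 1, then $W_n\xrightarrow{d}(U,V)$.*

*(b) In all cases $W_n=O_p(1)$, and each limit in distribution of a subsequence can be defined jointly with $\{(\Gamma_i,X_i)\}$ so that it solves (5) with probability 1. In particular, $a_n(\widehat\gamma_n-\gamma_0)$ converges in distribution to the minimum value of (5).*

**Proof.** Sort the errors as $\varepsilon_{\pi(1)}\le\dots\le\varepsilon_{\pi(n)}$, breaking ties at random, and write $\pi(-i)=\pi(n+1-i)$. For $1\le|i|\le n$, put

$$\Gamma_{ni}=a_n\{\varepsilon_{\pi(i)}+\operatorname{sgn}(i)\gamma_0\},\qquad X_{ni}=z_{n,\pi(i)}.$$

The substitution $\phi=\beta+a_n^{-1}C_n^{-1}u$, $\gamma=\gamma_0+v/a_n$ turns (3) into (5), with these $2n$ pairs in place of the $(\Gamma_i,X_i)$. Both $\Gamma_{ni}$ and $\Gamma_i$ have the sign of $i$. Dividing the constraints by them brings the two programs into the form (4), with

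$$Q_{ni}=\left(\frac{X_{ni}}{\Gamma_{ni}},\,-\frac1{|\Gamma_{ni}|}\right),\qquad Q_i=\left(\frac{X_i}{\Gamma_i},\,-\frac1{|\Gamma_i|}\right),$$

and $Q_{ni}=0$ for $|i|>n$. Write $\mathbf Q_n=(Q_{ni})_i$ and $\mathbf Q=(Q_i)_i$. By the strong law, $|\Gamma_i|^\alpha/|i|$ has positive limits as $i\to\pm\infty$, and $\|X_i\|^\alpha/|i|\to0$ because $E\|X_1\|^\alpha<\infty$. So $\mathbf Q\in c_0$ with probability 1. Thus $W_n\in S(\mathbf Q_n)$, and $S(\mathbf Q)$ is the solution set of (5).

*Step 1. For each $k$, $(\Gamma_{ni},X_{ni})_{|i|\le k}\xrightarrow{d}(\Gamma_i,X_i)_{|i|\le k}$.*

By exchangeability, $\pi$ is a uniform random permutation independent of the sorted errors. For $n\ge2k$, the $X_{ni}$ with $|i|\le k$ are therefore a sample without replacement from $z_{n1},\dots,z_{nn}$, independent of the $\Gamma_{ni}$. A sample of size $2k$ with replacement repeats an index with probability tending to 0. So by (A2), these $X_{ni}$ converge jointly to independent draws from $\mu$.

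Represent the sorted errors as $F^{-1}(\xi_1),\dots,F^{-1}(\xi_n)$, where $\xi_1<\dots<\xi_n$ are uniform order statistics. For $i\ge1$, put $\tau_{ni}=n\xi_i$ and $\tau_{n,-i}=n(\xi_{n+1-i}-1)$. By the representation of uniform spacings, $(\tau_{ni})_{|i|\le k}\xrightarrow{d}(\psi(\Gamma_i))_{|i|\le k}$, and this limit has a continuous distribution function. When $t$ has the sign of $i$,

$$\Gamma_{ni}\le t\iff\tau_{ni}\le nG(t/a_n),$$

and $nG(t/a_n)\to\psi(t)$. For other $t$, the events $\Gamma_{ni}\le t$ and $\Gamma_i\le t$ are both null or both certain. Hence the joint distribution function of $(\Gamma_{ni})_{|i|\le k}$ converges to that of $(\Gamma_i)_{|i|\le k}$.

*Step 2. For each $\delta>0$, $\;\lim_{k\to\infty}\limsup_{n\to\infty}P\big(\sup_{|i|>k}\|Q_{ni}\|>\delta\big)=0$.*

Let $e_1,\dots,e_p$ be the coordinate vectors and $z_{njl}=e_l^Tz_{nj}$. Fix $M>1$ that is not an atom of any $|e_l^TX_1|$. Suppose that $\|Q_{ni}\|>\delta$ for some $|i|>k$, that is, $|\Gamma_{ni}|<\max(1,\|X_{ni}\|)/\delta$. If $\|X_{ni}\|\le M$, the ordering gives $\min(\Gamma_{nk},|\Gamma_{n,-k}|)\le M/\delta$. Otherwise, for some $j$ and $l$,

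$$|z_{njl}|>M\qquad\text{and}\qquad a_n(\gamma_0-|\varepsilon_j|)<|z_{njl}|/\delta.$$

With $t=|z_{njl}|/\delta$, the last inequality has probability at most $G(t/a_n)-G(-t/a_n)$. By (A3) with $u=\pm e_l/\delta$, this is at most $2t^\alpha/n$ for all $j$ and $l$ once $n$ is large. Hence

$$P\Big(\sup_{|i|>k}\|Q_{ni}\|>\delta\Big)\le P\Big\{\min(\Gamma_{nk},|\Gamma_{n,-k}|)\le\frac M\delta\Big\}+\frac2{\delta^\alpha}\sum_{l=1}^p\frac1n\sum_{j=1}^n|z_{njl}|^\alpha I(|z_{njl}|>M).$$

The average over $j$ converges to $E\{|e_l^TX_1|^\alpha I(|e_l^TX_1|>M)\}$, since the full moment converges by (A4) and the moment truncated at $M$ converges by (A2). Let $n\to\infty$ and then $k\to\infty$. The first term vanishes by Step 1, because $|\Gamma_{\pm k}|\to\infty$. Letting $M\to\infty$ removes the second.

*Step 3. Passing to the solutions.*

For bounded Lipschitz $f$ on $c_0$, Step 1 gives $Ef(\mathbf Q_n)\to Ef(\mathbf Q)$ after the terms with $|i|>k$ are replaced by 0. By Step 2 and $\mathbf Q\in c_0$, the error of this replacement vanishes as $n\to\infty$ and then $k\to\infty$. Thus $\mathbf Q_n\xrightarrow{d}\mathbf Q$ in $c_0$.

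With probability 1, both $\{X_i:i\ge1\}$ and $\{X_i:i\le-1\}$ are dense in the support of $\mu$. On this event, if $v\le0$ and $Q_i^Tw\le0$ for all $i$, then $|u^Tx|\le v\le0$ throughout the support, so $w=0$ by (A2). Hence $m(\mathbf Q)>0$. By Lemma 1(a), the program (5) has a solution, and

$$\limsup_{n\to\infty}P(\|W_n\|_1>R)\le\limsup_{n\to\infty}P\{m(\mathbf Q_n)\le1/R\}\le P\{m(\mathbf Q)\le1/R\}\to0\quad(R\to\infty).$$

The pairs $(\mathbf Q_n,W_n)$ are therefore tight. Along a further subsequence of any given subsequence, they converge in distribution to some pair $(\mathbf Q,W)$. Lemma 1(b) and the portmanteau theorem give $P\{W\in S(\mathbf Q)\}=1$. Since $\mathbf Q$ determines $\{(\Gamma_i,X_i)\}$, this proves (b). If $S(\mathbf Q)$ is almost surely a single point, all subsequential limits have the same distribution, which proves (a). □

## 4 Uniqueness issues

Knight (2020) deduces uniqueness from the absolute continuity of the $\Gamma_i$. Distinct vertices of the feasible region may, however, have the same value of $v$. The right criterion is a version of the Haar condition from Chebyshev approximation, and the first half of the proof below adapts the classical argument (see Cheney, 1966). For a general treatment of non-unique limiting minimizers by epi-convergence, see Ferger (2025).

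**THEOREM 2.** *Under the hypotheses of Theorem 1, the solution of (5) is unique with probability 1 if and only if*

$$\mu\{x:d^Tx=0\}=0\qquad\text{for every }d\ne0.\tag{6}$$

**Proof.** Under (6), with probability 1 any $p$ of the $X_i$ are linearly independent. Suppose that $w'\ne w''$ are solutions. Let $w$ be their midpoint and $J=\{i:Q_i^Tw=1\}$. The constraints in $J$ hold with equality at both $w'$ and $w''$. Since $v'=v''$, the vectors $X_i$ $(i\in J)$ are orthogonal to $u'-u''\ne0$. So there are fewer than $p$ of them, and they are linearly independent.

Choose $d$ with $d^TX_i=-\operatorname{sgn}(i)$ for $i\in J$, so that $Q_i^T(d,-1)=0$ for these $i$. Because $Q_i\to0$, we have $\sup_{i\notin J}Q_i^Tw<1$. Hence $w+t(d,-1)$ is feasible for small $t>0$, contradicting the optimality of $w$.

Conversely, suppose that $L=\{x:d^Tx=0\}$ has positive mass for some $d\ne0$. With positive probability, $p$ independent draws from $\mu$ all lie in $L$ and so satisfy a non-trivial linear relation. Arrange them by the signs of the coefficients. This shows that, for some $J=\{1,\dots,r\}\cup\{-1,\dots,-s\}$ with $r,s\ge0$ and $r+s=p$, there is positive probability that $X_i\in L$ for all $i\in J$ and

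$$\sum_{i\in J}\lambda_i\operatorname{sgn}(i)X_i=0\qquad\text{for some }\lambda_i\ge0\text{ with sum }1.$$

On this event the constraints in $J$ imply $v\ge-\sum_{i\in J}\lambda_i|\Gamma_i|$. The finite program consisting of these constraints thus has a solution $w$, and $w+(d,0)$ is another.

Now let $E_{r+1}$ and $E_{-s-1}$ tend to infinity with all other variables fixed. The constraints in $J$ do not change. For $i\notin J$, $\|Q_i\|$ decreases to 0, uniformly in $i$ because $\mathbf Q\in c_0$. Both points therefore solve (5) once these two exponentials are large enough. By Fubini's theorem, uniqueness fails with positive probability. □

Thus $W_n\xrightarrow{d}(U,V)$ under (A1)–(A4) and (6). Condition (6) holds, for instance, when the first coordinate is a non-zero constant and the others have a joint density under $\mu$. When (6) fails, $W_n$ need not converge.

**EXAMPLE 1.** Let $x_j=(1,(-1)^j)^T$ and let the errors be uniform on $[-1,1]$. Then (A1)–(A4) hold with $a_n=n$, $C_n=I$, $\alpha=1$ and $\kappa=1/2$. The limiting design is that of Example 2(c) in Knight (2020). As in Ivanov *et al.* (2015), the problem splits into two location problems.

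For $s=\pm1$, let $A_{ns}$ and $B_{ns}$ be the minima of $n(1+\varepsilon_j)$ and $n(1-\varepsilon_j)$ over those $j\le n$ with $(-1)^j=s$. These four variables converge jointly in distribution to independent exponentials of mean 4. The rescaled constraints are

$$-B_{ns}-v\le u_1+su_2\le A_{ns}+v\qquad(s=\pm1),$$

so the minimum value of $v$ is $-\min_s(A_{ns}+B_{ns})/2$. Over the solutions, $u_1$ fills an interval of length

$$\tfrac12\,\big|(A_{n,1}+B_{n,1})-(A_{n,-1}+B_{n,-1})\big|.$$

The endpoints of this interval are continuous functions of the four variables, so they converge jointly in distribution. One limit exceeds the other with probability 1, and hence their distributions differ. Taking the upper endpoint for even $n$ and the lower endpoint for odd $n$ gives L∞ estimators for which $W_n$ has no limiting distribution.
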